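# The Optimal Price of Delay in Linear MDPs Is Attainable with Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learner facing long delays should explore many directions of feature space at once. The standard way to arrange this is an optimal design, which uses covariance matrices and many stored policies. Gradient-based samplers are meant to avoid these costs. We show that tolerance to delay and linear cost are compatible.

For linear MDPs with dimension $d$, horizon $H$, $A$ actions and i.i.d. initial states, we introduce *Delayed-LME*. Its regret over $K$ episodes is $\widetilde O(dH^4\sqrt K)+O(H^2\,\mathbb E[\tau]\log A)$ under unknown i.i.d. delays $\tau$. It reads each trajectory once, stores $\widetilde O(dH^2)$ numbers, and uses $\widetilde O(dAH)$ operations per step. The guarantee extends to delays with infinite mean and to oblivious adversarial delays. When a long constant delay $\tau$ dominates the regret, we determine the minimax regret up to an absolute constant: it is $\Theta(H\tau\lceil H\log A/\log\tau\rceil)$. Delayed-LME attains this rate, and unlimited memory cannot improve it.

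## 1 Introduction

In recommendation, clinical studies and learning from human evaluation, the outcome of an episode may arrive after many more episodes have been launched. The same applications use feature vectors so long that a $d\times d$ matrix is expensive to maintain. An algorithm for them has to cope with both constraints.

Kuang, Yin, Wang, Wang and Ma [1] brought these concerns together for linear MDPs. They proposed a Langevin posterior sampler with regret $\widetilde O(d^{3/2}H^2\sqrt K+d^2H^2\mathbb E[\tau])$ and aimed at a total cost of $\widetilde O(dHK)$. Their delay term is quadratic in $d$. Their sampler also uses every stored transition, and its number of iterations is proportional to a condition number that can grow linearly with $K$.

There is a reason to suspect a trade-off. A learner that discovers one new direction per policy update waits for feedback at least $d$ times. A learner that explores all directions together appears to need $d$ policies, each with its own $d$-dimensional weights. In other bandit models, small memory and few updates are provably incompatible [12, 13].

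We show that memory linear in $d$ is enough for the best possible delay term. Our contributions are as follows.

- We propose *Delayed Langevin Multiplicative Exploration* (Delayed-LME). It simultaneously has $\sqrt K$ regret, a delay term independent of $d$, and memory and per-step time nearly linear in $d$ (Theorem 1). It needs no reachability or eigenvalue assumption.
- A single parameter setting handles heavy-tailed, missing and oblivious adversarial feedback without knowing the delays (Corollary 1).
- For long constant delays, a tuned version matches a lower bound for unrestricted learners up to an absolute constant, logarithms included (Corollary 2). Its memory has the optimal dependence on $d$, up to logarithms (Theorem 2).

| Algorithm | Statistical term | Delay term | Storage |
|---|---|---|---|
| Delayed-PSVI and LPSVI [1] | $d^{3/2}H^2\sqrt K$ | $d^2H^2\mathbb E[\tau]$ | all transitions |
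| Multi-batch reduction [2] | $d^{3/2}H^2\sqrt K$ | $dH^2\mathbb E[\tau]$ | all transitions |
| Stabilized Q-learning [10] | $\mathrm{poly}(d,H)\sqrt K$ | not treated | $d\times d$ matrices |
| **Delayed-LME** | $dH^4\sqrt K$ | $H^2\mathbb E[\tau]$ | $dH^2$ |
| Lower bounds (Theorem 2) | | $H^2\tau$ | $dH$ |

*Table 1: Stated bounds for linear MDPs, omitting logarithmic factors, including $\log A$. The first two rows assume sub-exponential delays and allow infinite action sets.*

### 1.1 Related Work

**Delayed feedback.** Dimension-free delay terms are known for linear bandits [2, 5], and bounds in terms of delay quantiles appear in [22]. We use the device of [2] for converting batches into delay tolerance: keep a policy running until enough of its feedback has returned.

**Few deployments.** Linear MDPs can be explored in $O(H)$ deployments under a reachability condition [6, 7], and without it at a large polynomial sample cost [8]. These methods store data and covariance matrices, and they give PAC guarantees. Our delay lower bound adapts the combination-lock arguments used for batch lower bounds, as in [9].

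**Limited memory.** Zanette and Wainwright [10] replace stored data by stored policies and second-order updates. John et al. [11] obtain regret $K^{1-\rho/2}$ while storing $K^\rho$ episodes.

**Posterior sampling.** Perturbing the prior and the labels follows [14]; for its use with stochastic gradients see [23]. Combining several samples to obtain optimism follows [15, 16, 1]. Our variance calculation is a matrix form of the analysis of averaged least-mean-squares in [17].

**Multiplicative updates.** Our policy update has the form of the EM update of Dayan and Hinton [18]. For $H=1$ it resembles the multiplicative iteration for optimal design, which Cohen, Cousins, Lee and Yang [19] analyze by telescoping a product. Lemma 2 carries such a product through a Bellman recursion. Action elimination is from [20]. The use of one measure that dominates all occupancies is related to coverability [21].

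## 2 Preliminaries

We consider an episodic MDP with a measurable state space $\mathcal S$, an action set $\mathcal A$ of finite size $A\ge2$, and horizon $H$. Initial states are drawn independently from an unknown distribution $\mu_0$. We write $\mathbb P_hf(s,a)=\int f\,d\mathbb P_h(\cdot|s,a)$.

**Definition 1 (Linear MDP [3]).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that
$$\mathbb P_h(\cdot|s,a)=\phi(s,a)^\top\mu_h(\cdot),\qquad r_h(s,a)=\phi(s,a)^\top\theta_h\in[0,1].$$
Here $\|\theta_h\|\le\sqrt d$, and $\mu_h$ is a vector of signed measures with $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le1$.

Let $V^\pi_h$ and $V^*_h$ be the usual value functions. If $\pi_k$ is the policy of episode $k$, the regret is
$$R(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big).$$
We also write $\mathrm{gap}(\pi)=\mathbb E_{s\sim\mu_0}[V_1^*(s)-V_1^\pi(s)]$. Throughout, $\delta\in(0,1)$ and $\iota=\log(2dAHK/\delta)$. The projection of $x$ onto $[a,b]$ is $\mathrm{clip}(x;a,b)$.

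### 2.1 Delayed Feedback Model

As in [1], a policy is fixed before each episode and its whole trajectory is withheld from the learner. The trajectory of episode $k$ arrives, with its index, at the end of episode $k+\tau_k$, where $\tau_k\in\{0,1,\dots,\infty\}$. Simultaneous arrivals are read in order of index. Anything retained from a trajectory counts as memory.

**Assumption 1.** The sequence $(\tau_k)$ is independent of the randomness of the MDP and of the learner.

We may therefore condition on the delays and treat them as fixed.

**Definition 2 (Regular delays).** Let $q\in(0,1]$ and $D\ge0$. A delay sequence is *$(q,D)$-regular* if, for every interval $I\subseteq[K]$, at least $q(|I|-D)$ episodes of $I$ have delivered their feedback by the end of $I$.

For example, a constant delay $\tau$ is $(1,\tau)$-regular.

## 3 Delayed Langevin Multiplicative Exploration

The algorithm has three components. It takes an integer $L\ge2$, with default value $L=2$, and uses
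$$M=5\lceil10\log(32Ad^2K^2/\delta)\rceil,\quad \zeta=\frac1{4K},\quad n_0=(2\cdot10^4dH^2)^2,\quad J_L=\Big\lceil\frac{H\log A}{\log L}\Big\rceil .$$

**Confidence bounds from averaged Langevin chains.** Each chain takes one noisy gradient step per observation, with noise injected along the observed feature. The chain need not mix, because its time average already fluctuates on the scale of the posterior.

> **Algorithm 1: Fit$(n)$**
>
> For $m=1,\dots,M$:
> 1. Draw $w_1\sim\mathcal N(0,16dI)$.
> 2. For $i=1,\dots,n$, read a fresh pair $(\phi_i,y_i)$, draw $z_i\sim\mathcal N(0,16d)$, and set $w_{i+1}=w_i+(y_i+z_i-\phi_i^\top w_i)\phi_i$.
> 3. Keep only $\bar w^m=\frac1n\sum_{i=1}^nw_i$.
>
> Let $F^+(x)$ be the $(M/5)$-th largest, and $F^-(x)$ the $(M/5)$-th smallest, of the numbers $x^\top\bar w^m$.

**Lemma 1 (Optimism with a margin).** Suppose the pairs are i.i.d., with $\|\phi_i\|\le1$, $y_i\in[0,1]$ and $\mathbb E[y_i|\phi_i]=\phi_i^\top w^*$, where $\|w^*\|\le\sqrt d$. Let $\Lambda=I+n\mathbb E[\phi_1\phi_1^\top]$ and $u(x)=\sqrt d\,\|x\|_{\Lambda^{-1}}$. For each fixed $x\in\mathbb R^d$ and each sign, with probability at least $1-2e^{-M/50}$,
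$$u(x)\le\pm\big(F^\pm(x)-x^\top w^*\big)\le32u(x).\tag{1}$$

**Multiplicative exploration.** We evaluate the current policy $\pi^t$ optimistically for the reward zero. Because of the margin in (1), the resulting action-value $G^t_h$ measures the uncertainty that $\pi^t$ will meet from step $h$ onward. We then set
$$W_h^t(s)=\sum_a\pi_h^t(a|s)G_h^t(s,a),\qquad \pi_h^{t+1}(a|s)=\pi_h^t(a|s)\,\frac{G_h^t(s,a)}{W_h^t(s)}.\tag{2}$$
This shifts probability toward all uncertain regions at once.

**Elimination.** Exploration is confined to active sets $\mathcal A_h(s)$, which shrink from phase to phase. Episodes spent waiting for feedback therefore become cheaper.

In Algorithm 2, a *batch* plays its policy until its calls to Fit have received all their data. The calls read trajectories in order of arrival, with fresh trajectories for each $h$. Trajectories launched in earlier batches are ignored.

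> **Algorithm 2: Delayed-LME**
>
> Start with $\mathcal A_h(s)=\mathcal A$. All value functions at step $H+1$ are zero. Phase $1$ uses $(J,n)=(J_L,n_0L^4)$. Phase $p\ge2$ uses $(J,n)=(J_2,n_0L^24^p)$. In each phase:
>
> 1. Let $\pi_h^1(\cdot|s)$ be uniform on $\mathcal A_h(s)$.
> 2. For $t=1,\dots,J$, run a batch with policy $\pi^t$. For $h=H,\dots,1$:
>    - call Fit$(n)$ on the pairs $(\phi(s_h,a_h),\,W^t_{h+1}(s_{h+1}))$;
>    - set $G_h^t=\mathrm{clip}(F^+(\phi);\zeta,1)$, and define $W^t_h$ and $\pi_h^{t+1}$ by (2).
> 3. Run a batch in which each episode plays an independent uniform draw from $\pi^1,\dots,\pi^J$. For $h=H,\dots,1$, make two calls to Fit$(Jn)$ on the same trajectories, with features $\phi(s_h,a_h)$:
>    - with labels $r_h/H+\overline V_{h+1}(s_{h+1})$, set $\overline Q_h=\mathrm{clip}(F^+(\phi);0,\frac{H-h+1}H)$;
>    - with labels $r_h/H+\underline V_{h+1}(s_{h+1})$, set $\underline Q_h=\mathrm{clip}(F^-(\phi);0,\frac{H-h+1}H)$;
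>    - let $\overline V_h(s)$ and $\underline V_h(s)$ be their maxima over $\mathcal A_h(s)$.
> 4. Keep $a\in\mathcal A_h(s)$ if and only if $\overline Q_h(s,a)\ge\min\{\underline V_h(s),\overline V_h(s)\}$. Discard the functions $G_h^t$.

Every function and active set is represented by vectors returned by Fit. It is evaluated only at the state currently being read.

**Theorem 1.** Suppose Assumption 1 holds and the delays are $(q,D)$-regular. Let $N=4J_2HMn_0=O(d^2H^6\iota^2)$. With probability at least $1-\delta$, Delayed-LME satisfies
$$R(K)\le C\,dH^4\iota^2\sqrt{K/q}\;+\;6H\Big\lceil\frac{H\log A}{\log L}\Big\rceil D\;+\;H\min\{K,NL^4/q\},$$
where $C$ is an absolute constant. For $L=2$, the last term can be absorbed into the first.

The algorithm does not know $q$ or $D$. It stores $O(dH^2\iota^2)$ numbers and uses $O(A)$ further scratch space. It performs $O(dAH\iota^2)$ operations for each action taken and for each trajectory read.

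**On the complexity bound.** With $L=2$ there is no separate burn-in term, and the delay term contains neither $d$ nor $K$. The statistical term has the same power of $d$ as the bound $\widetilde O(d\sqrt{H^3K})$ of [4], which uses immediate feedback and unrestricted memory. Its power of $H$ is worse than in [1, 2, 4].

**Corollary 1 (Arbitrary delays).** Take $L=2$.

(a) Let the delays be i.i.d. with any law, and let $d_\tau(q)$ be its $q$-quantile. For each $q\in(0,1]$, with probability at least $1-2\delta$,
$$R(K)=O\big(dH^4\iota^2\sqrt{K/q}+H^2d_\tau(q)\log A\big).$$
In particular, $R(K)=O(dH^4\iota^2\sqrt K+H^2\mathbb E[\tau]\log A)$.

(b) For any fixed delay sequence, with probability at least $1-\delta$,
$$R(K)=O\Big(dH^4\iota^2\sqrt K+H^2\log A\cdot\min\Big\{\max_k\tau_k,\ \big(\textstyle\sum_k\tau_k\big)^{1/2}\Big\}\Big).$$

### 3.1 Sketch of the analysis

Data from a policy make that policy's own uncertainty small. We need the uncertainty of *every* active policy to be small. The next lemma supplies this step, with a number of updates that does not depend on $d$.

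**Lemma 2 (Geometric means control the optimal value).** Consider any MDP with active sets of size at most $A$. Given functions $b_h(s,a)\in[0,1]$, let $U_{H+1}=0$ and
$$U_h(s)=\max_{a\in\mathcal A_h(s)}\big[b_h+(1-b_h)\mathbb P_hU_{h+1}\big](s,a).\tag{3}$$
Let $\pi^1$ be uniform on the active sets, let $G^t_h$ take values in $(0,1]$, and define $W^t$ and $\pi^{t+1}$ by (2), with $W^t_{H+1}=0$. If $G_h^t\ge b_h+(1-b_h)\mathbb P_hW^t_{h+1}$ for all $h$ and all $t\le J$, then
$$U_1(s)\le A^{H/J}\prod_{t=1}^JW_1^t(s)^{1/J}.$$

*Proof.* Let $g_h=\prod_t(G_h^t)^{1/J}$ and $v_h=\prod_t(W_h^t)^{1/J}$. For an active action, telescoping (2) gives
$$1\ge\pi_h^{J+1}(a|s)\ge A^{-1}\big(g_h(s,a)/v_h(s)\big)^J.$$
Hence $g_h(s,a)\le A^{1/J}v_h(s)$.

Fix $(s,a)$. Let $Y\in\mathbb R^J$ equal $(1,\dots,1)$ with probability $b_h(s,a)$. Otherwise let $Y=(W^t_{h+1}(s'))_t$ with $s'\sim\mathbb P_h(\cdot|s,a)$. By hypothesis $G_h^t\ge\mathbb EY_t$, so Hölder's inequality gives
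$$g_h\ge\prod_t(\mathbb EY_t)^{1/J}\ge\mathbb E\prod_tY_t^{1/J}=b_h+(1-b_h)\mathbb P_hv_{h+1}.$$
If $U_{h+1}\le A^{(H-h)/J}v_{h+1}$, the two bounds give
$$U_h\le A^{(H-h)/J}\max_{a\in\mathcal A_h}g_h\le A^{(H-h+1)/J}v_h.$$
Backward induction completes the proof. ∎

We apply the lemma with $b_h$ proportional to the smallest confidence width among the $J$ batches. Each $W_1^t$ has mean $O(dH/\sqrt n)$. After $J=\lceil H\log_2A\rceil$ updates, the same is true of $U_1$. This controls the widths $\overline Q-\underline Q$ along every active policy, so every policy that survives elimination has gap $O(dH^3/\sqrt n)$.

Each phase waits for feedback $J+1$ times, and the regret per episode of waiting halves from one phase to the next. Appendices A–C give the full proof.

## 4 The Price of Delay and the Need for Memory

**Theorem 2.**

(a) Let $H\ge2$, $d\ge A+1$ and $\tau\ge A$, and let every delay equal $\tau$. For every learner, with any amount of memory, some linear MDP gives
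$$\mathbb E R(K)\ge\frac H4\min\Big\{K,\ \frac{\tau}{48}\Big\lceil\frac{H\log A}{\log\tau}\Big\rceil\Big\}.$$

(b) Let $d$ be even. Suppose a learner chooses each policy from the episode index, independent randomness, and at most $dH/4$ stored bits. Then some linear MDP gives $\mathbb ER(K)\ge HK/10$, even without delay.

**Corollary 2 (Minimax regret under long delays).** Let $H\ge2$, $d\ge A+1$ and $\delta=1/K$. Let the delay be a known constant $\tau\ge(C'dH^3\iota^2)^4$, where $C'$ is a sufficiently large absolute constant, and let $H\tau\le K\le\tau^{3/2}$. Then the minimax expected regret is
$$\Theta\Big(H\tau\Big\lceil\frac{H\log A}{\log\tau}\Big\rceil\Big),$$
with absolute constants. Delayed-LME attains it with $L=\lfloor\tau^{1/8}\rfloor$.

*Proof.* The lower bound is Theorem 2(a). For the upper bound, use Theorem 1 with $(q,D)=(1,\tau)$. Since $dH^3\iota^2\le\tau^{1/4}$ and $N\le\tau^{1/2}$, its first and last terms are $O(H\tau)$. Since $\log L\ge\frac1{16}\log\tau$, the middle term has the stated order. The failure event contributes at most $H$. ∎

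**On the initial states.** Some restriction on initial states is necessary for a dimension-free delay term. The instance in Theorem 2(a) is a combination lock that occupies $A$ coordinates, plus one for an absorbing state. An adversary choosing initial states can present $\lfloor(d-1)/A\rfloor$ independent locks in turn, and the learner pays for each of them.

## 5 Conclusion

In finite-action linear MDPs with i.i.d. initial states, a one-pass gradient method with memory nearly linear in $d$ tolerates long delays as well as any learner. The mechanism is Lemma 2, which turns $O(H\log A)$ on-policy uncertainty estimates into a bound for all policies.

Three gaps remain. The statistical term has a factor $H^4$ and large constants, and we have not tested the method empirically. The memory exceeds the lower bound by a factor $\widetilde O(H)$. Finally, the algorithm enumerates actions, so it does not cover action sets given only through an optimization oracle.

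# Appendices

## A Properties of the Delays

Once the delays are fixed, the batch boundaries and the episodes read by each call to Fit are deterministic. The sampling rule is fixed within a batch. Hence, conditionally on everything read before a call, its input pairs are i.i.d.

**Lemma A.1.** Under $(q,D)$-regular delays, a phase with parameters $(J,n)$ occupies at most $Nn/(qn_0)+2JD$ of the first $K$ episodes.

*Proof.* Suppose a batch needs $m$ trajectories and occupies $\ell$ episodes. Fewer than $m$ have arrived after its first $\ell-1$ episodes, so $\ell\le m/q+D+1$. This also holds for a batch cut off at episode $K$.

A phase has $J+1$ batches and needs $2JHMn$ trajectories in total. Its length is therefore at most $4JHMn/q+2JD$. Finally, $J\le J_2$. ∎

*Proof of Corollary 1.* (a) Assume $d_\tau(q)<\infty$ and put $x=\log(K^2/\delta)$. In an interval $I$ longer than $d_\tau(q)$, the number of arrivals dominates a binomial variable with mean $\lambda=q(|I|-d_\tau(q))$. By Chernoff's bound, with probability at least $1-e^{-x}$ it is at least
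$$\lambda-\sqrt{2\lambda x}\ge\lambda/2-x.$$
A union bound over intervals shows that the delays are $(q/2,\ d_\tau(q)+2x/q)$-regular with probability at least $1-\delta$.

Apply Theorem 1. Since $R(K)\le HK$, the extra term $O(H^2x\log A/q)$ may be replaced by its geometric mean with $HK$, which the statistical term absorbs. The last claim follows from $d_\tau(1/2)\le2\mathbb E[\tau]$.

(b) Let $D$ be the largest number of trajectories outstanding at the end of an episode. The delays are $(1,D)$-regular. Those $D$ trajectories, from newest to oldest, have delays at least $1,2,\dots,D$. Hence $D\le\max_k\tau_k$ and $D^2\le2\sum_k\tau_k$. ∎

## B Regret Analysis for Delayed-LME

**Lemma B.1 (Progress in one phase).** With probability at least $1-\delta/2$, the following holds for every completed phase. If the phase has parameters $(J,n)$, every policy $\pi$ supported on the active sets it outputs satisfies
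$$\mathrm{gap}(\pi)\le HA^{H/J}\sqrt{n_0/n}+2H\zeta.$$

*Proof of Theorem 1.*

**Step 1: reduction to gaps.** By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$R(K)\le\sum_k\mathrm{gap}(\pi_k)+H\sqrt{K\log(2/\delta)}.$$
We also work on the event of Lemma B.1. We have $A^{H/J_L}\le L$ and $A^{H/J_2}\le2$. Hence every policy played in phase $p\ge2$ has gap at most $H2^{2-p}/L+2H\zeta$. The terms $2H\zeta$ sum to at most $H$.

**Step 2: summing over phases.** By Lemma A.1, phase 1 contributes at most $H\min\{K,NL^4/q\}+2HJ_LD$.

For $p\ge2$, use $\min\{K,x+y\}\le\sqrt{Kx}+y$. The phase has at most $L2^p\sqrt{NK/q}+2J_2D$ episodes, so it contributes at most
$$4H\sqrt{NK/q}+2^{3-p}HJ_2D/L.$$
At most $\log_4K$ such phases start, because a completed phase $p-1$ has at least $4^{p-1}$ episodes. Since $J_2\le LJ_L$, their delay terms sum to at most $4HJ_LD$. Substituting $N=O(d^2H^6\iota^2)$ proves the regret bound. For $L=2$, note that $\min\{K,16N/q\}\le4\sqrt{NK/q}$.

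**Step 3: resources.** For each step $h$, the algorithm stores at most $J_2M$ vectors for the current exploration and $2M$ vectors per phase for elimination. This is $O(dHM(J_2+\log K))=O(dH^2\iota^2)$ numbers.

To evaluate an active set, a policy or a label at one state, it multiplies the $A$ feature vectors by the stored vectors for that step and selects quantiles. This takes $O(dAH\iota^2)$ operations. A trajectory requires at most two labels and two chain updates, and an update costs $O(d)$. ∎

### B.1 Removing the exceptional states

Lemma 1 holds one point at a time. A Gaussian sample can be optimistic at all pairs simultaneously with probability as small as $2^{-d}$, so we do not use the uniform optimism argument of [1]. We show instead that the states where (1) fails are almost unreachable.

Every call to Fit at step $h$ has labels $\rho(s_h,a_h)+f(s_{h+1})\in[0,1]$. Either $\rho=0$ and $0\le f\le1$, or $\rho=r_h/H$ and $0\le f\le(H-h)/H$. In both cases, Definition 1 gives $\rho+\mathbb P_hf=\phi^\top w^*$ with $\|w^*\|\le\sqrt d$. Thus Lemma 1 applies conditionally. We write $u(s,a)$ for the call's width $u(\phi(s,a))$.

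Let $\mathcal B_h$ be the set of states $s$ at which (1) fails, with the sign used by the call, for some $x=\phi(s,a)$ and some completed call at step $h$. Put $\mathcal B_{H+1}=\emptyset$. Let $\mathcal M'$ be the MDP obtained by conditioning $\mu_0$ on $\mathcal B_1^c$ and each $\mathbb P_h(\cdot|s,a)$ on $\mathcal B_{h+1}^c$. Write $\mathbb P'_h$ and $\mathbb E'$ for its kernels and expectations.

**Lemma B.2.** With probability at least $1-\delta/2$, $\mathcal M'$ is well defined and has the following properties.

(i) For every policy, the trajectory laws in $\mathcal M'$ and in the true MDP are within total variation $\zeta$. The former is at most twice the latter.

(ii) For every completed call at step $h$, all $s\notin\mathcal B_h$ and all $a$,
$$\tfrac12u\le\pm\big(F^\pm(\phi)-\rho-\mathbb P_h'f\big)\le33u.\tag{4}$$

*Proof.* Let $\lambda_1=\mu_0$ and $\lambda_{h+1}=\sum_{i=1}^d|\mu_{h,i}|$. Each of these measures has mass at most $d^{3/2}$. Also $\mathbb P_h(\cdot|s,a)\le\lambda_{h+1}$ for all $(s,a)$.

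There are at most $2K$ completed calls. By Lemma 1 and Fubini's theorem,
$$\mathbb E\sum_h\lambda_h(\mathcal B_h)\le4KAd^{3/2}e^{-M/50}\le\zeta\delta/2.$$
By Markov's inequality, $\sum_h\lambda_h(\mathcal B_h)\le\zeta$ with probability at least $1-\delta/2$. Work on this event.

Conditioning changes the conditional law of $s_h$ by at most $\lambda_h(\mathcal B_h)$ in total variation. It multiplies that law by at most $(1-\lambda_h(\mathcal B_h))^{-1}$. The product of these factors is at most $(1-\zeta)^{-1}\le2$, which proves (i).

For (ii), note that $1=\phi^\top\mu_h(\mathcal S)\le\sqrt d\,\|\phi\|$. A completed call has $\Lambda\preceq(1+K)I$, so $u\ge(1+K)^{-1/2}\ge2\zeta$. Hence $|\mathbb P_hf-\mathbb P'_hf|\le\zeta\le u/2$, and (4) follows from (1). ∎

**Remark (Finite precision).** The maps $I-\phi_i\phi_i^\top$ are nonexpansive, so rounding errors within a chain accumulate at most additively. Also $u/2-\zeta\ge1/(10K)$, so (4) survives an error of $1/(10K)$ in each $\bar w^m$. The iterates have polynomial size with high probability. It therefore suffices to store $O(\iota)$ bits per coordinate.

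### B.2 Proof of Lemma B.1

On the event of Lemma B.2 the argument is deterministic. We work in $\mathcal M'$, so all states at step $h$ lie outside $\mathcal B_h$. Let $Q^\circ$ and $V^\circ$ be its optimal value functions for the rewards $r_h/H$. We show by induction over phases that all optimal actions of $\mathcal M'$ stay active. This holds initially.

**Step 1: exploration.** Let $u_h^t$ be the width of the call that defines $G_h^t$, and put $b_h=\min\{1,\frac12\min_tu_h^t\}$. Since $u_h^t/2\ge\zeta$, the lower clipping of $G_h^t$ is inactive. So (4) gives
$$b_h+(1-b_h)\mathbb P'_hW^t_{h+1}\le\min\{1,b_h+\mathbb P'_hW^t_{h+1}\}\le G_h^t\le\mathbb P'_hW^t_{h+1}+33u_h^t.\tag{5}$$
Let $\Sigma_h^t$ be the second moment of $\phi(s_h,a_h)$ under $\pi^t$ in the true MDP. By Jensen's inequality,
$$\mathbb E_{\pi^t}u_h^t\le\sqrt{d\operatorname{tr}\big((I+n\Sigma_h^t)^{-1}\Sigma_h^t\big)}\le d/\sqrt n.$$
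Unrolling the upper bound in (5) along $\pi^t$ and using Lemma B.2(i) gives $\mathbb E'W_1^t(s_1)\le66dH/\sqrt n$.

Define $U$ by (3) in $\mathcal M'$. The lower bound in (5) is the hypothesis of Lemma 2. That lemma and the AM–GM inequality give
$$\mathbb E'U_1(s_1)\le66A^{H/J}dH/\sqrt n.\tag{6}$$

**Step 2: confidence intervals.** The calls in the last batch have $\Lambda=I+n\sum_t\Sigma_h^t$. Their width $\hat u_h$ is therefore at most $\min_tu_h^t$. Their targets lie in the clipping interval, so (4) gives
$$0\le\overline Q_h-r_h/H-\mathbb P'_h\overline V_{h+1}\le33\hat u_h,\qquad 0\le r_h/H+\mathbb P'_h\underline V_{h+1}-\underline Q_h\le33\hat u_h.$$
Because optimal actions are active, backward induction gives $\underline Q_h\le Q_h^\circ\le\overline Q_h$ and $\underline V_h\le V_h^\circ\le\overline V_h$.

Let $\omega_h(s)=\max_{a\in\mathcal A_h(s)}(\overline Q_h-\underline Q_h)(s,a)\in[0,1]$, with $\omega_{H+1}=0$. Then $\overline V_h-\underline V_h\le\omega_h$, and
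$$\overline Q_h-\underline Q_h\le\min\{1,\ 66\hat u_h+\mathbb P'_h\omega_{h+1}\}\le132b_h+\mathbb P'_h\omega_{h+1}\le133b_h+(1-b_h)\mathbb P'_h\omega_{h+1}.$$
Comparing with (3), backward induction gives $\omega_h\le133U_h$.

**Step 3: elimination.** An optimal action $a^\circ$ satisfies $\overline Q_h(s,a^\circ)\ge V_h^\circ(s)\ge\underline V_h(s)$, so it survives. This completes the induction over phases.

Any surviving action $a$ satisfies $\overline Q_h(s,a)\ge\underline V_h(s)\ge\underline Q_h(s,a^\circ)$. Therefore
$$V_h^\circ(s)-Q_h^\circ(s,a)\le2\omega_h(s)\le266U_h(s).$$
Since $U\le1$, equation (3) implies $U_h(s)\ge\mathbb P'_hU_{h+1}(s,a)$ for every active $a$. Hence $\mathbb E'_\pi U_h(s_h)\le\mathbb E'U_1(s_1)$ for every surviving policy $\pi$.

By the performance difference identity and (6), the gap of $\pi$ in $\mathcal M'$, for the original rewards, is
$$H\sum_h\mathbb E'_\pi\big[V_h^\circ(s_h)-Q_h^\circ(s_h,a_h)\big]\le266\cdot66\,A^{H/J}\frac{dH^3}{\sqrt n}\le HA^{H/J}\sqrt{n_0/n}.$$
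By Lemma B.2(i), returning to the true MDP changes the expected value of each policy by at most $H\zeta$. ∎

## C Analysis of the Langevin Chains

*Proof of Lemma 1.* Since $F^-(x)=-F^+(-x)$, it suffices to treat $F^+$. We may assume $x\ne0$. Consider one chain, and put $\Sigma=\mathbb E\phi_1\phi_1^\top$, $e_i=w_i-w^*$ and $\bar e=\bar w-w^*$.

**Step 1: concentration.** Let $\eta_i=y_i-\phi_i^\top w^*+z_i$ and $\sigma^2=17d$. Given $\phi_i$ and the past, $\eta_i$ has mean zero and variance at most $\sigma^2$. The errors satisfy
$$e_{i+1}=(I-\phi_i\phi_i^\top)e_i+\eta_i\phi_i.$$
We have $\mathbb Ee_1e_1^\top\preceq\sigma^2I$ and $(I-\phi_i\phi_i^\top)^2+\phi_i\phi_i^\top\preceq I$. Since $e_i$ is independent of $\phi_i$, induction gives $\mathbb Ee_ie_i^\top\preceq\sigma^2I$ for all $i$.

Write $e_{i+1}=(I-\Sigma)e_i+\xi_i$, where $\xi_i$ is $(\eta_i-\phi_i^\top e_i)\phi_i$ minus its conditional mean given the past. The $\xi_i$ are martingale differences, and
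$$\mathbb E\xi_i\xi_i^\top\preceq\mathbb E\big[(\eta_i^2+(\phi_i^\top e_i)^2)\phi_i\phi_i^\top\big]\preceq2\sigma^2\Sigma.$$
Let $\Gamma_k=\sum_{l=0}^{k-1}(I-\Sigma)^l$. Then $n\bar e=\Gamma_ne_1+\sum_{i<n}\Gamma_{n-i}\xi_i$, and the terms are uncorrelated.

These matrices commute with $\Sigma$. They satisfy $0\preceq\Gamma_k\preceq\Gamma_n\preceq nI$ for $k\le n$, and $\Gamma_n\Sigma\preceq I$. In particular $\Gamma_n\preceq2n\Lambda^{-1}$. Therefore
$$n^2\,\mathbb E\bar e\bar e^\top\preceq\sigma^2\Gamma_n^2+2\sigma^2n\Gamma_n^2\Sigma\preceq3\sigma^2n\Gamma_n\preceq6\sigma^2n^2\Lambda^{-1}.$$
So $\mathbb E(x^\top\bar e)^2\le102u(x)^2$, and Markov's inequality gives
$$\Pr\big(x^\top\bar e>32u(x)\big)<0.1.\tag{7}$$

**Step 2: anti-concentration.** The chain is linear in its starting point and its perturbed labels. Thus
$$x^\top\bar w=\beta^\top w_1+\sum_ic_i(y_i+z_i),$$
where $\beta$ and the $c_i$ depend only on $x$ and the features. A chain started at any $v$ and fed the perturbed labels $\phi_i^\top v$ stays at $v$. Hence $x=\beta+\sum_ic_i\phi_i$.

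Let $S^2=\|\beta\|^2+\sum_ic_i^2$, which is positive. With $v=\Lambda^{-1}x$, the Cauchy–Schwarz inequality gives
$$\|x\|_{\Lambda^{-1}}^2=v^\top x\le S\Big(\|v\|^2+\sum_i(v^\top\phi_i)^2\Big)^{1/2}.$$
The expression in parentheses has mean $v^\top\Lambda v=\|x\|^2_{\Lambda^{-1}}$. By Jensen's inequality, $\mathbb E[u(x)/S]\le\sqrt d$.

We can write $x^\top\bar e=X+4\sqrt d\,SZ$, where $Z$ is standard normal and independent of the data, and
$$X=-\beta^\top w^*+\sum_ic_i(y_i-\phi_i^\top w^*).$$
Given the features, $X$ has second moment at most $dS^2$. So $\mathbb E[|X|/S]\le\sqrt d$. The normal density is at most $1/\sqrt{2\pi}$, and therefore
$$\Pr\big(x^\top\bar e\ge u(x)\big)\ge\frac12-\frac1{\sqrt{2\pi}}\,\mathbb E\frac{|X|+u(x)}{4\sqrt d\,S}\ge\frac12-\frac1{2\sqrt{2\pi}}>0.3.\tag{8}$$

**Step 3: quantiles.** The $M$ chains are independent. By (8) and Hoeffding's inequality, fewer than $M/5$ of their errors reach $u(x)$ with probability at most $e^{-M/50}$. By (7), at least $M/5$ of them exceed $32u(x)$ with probability at most $e^{-M/50}$. Outside these two events, (1) holds. ∎

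## D Proofs of the Lower Bounds

*Proof of Theorem 2(a).* Let $m=\lfloor H/2\rfloor$ and draw a code $z$ uniformly from $[A]^m$. There are two states, *on* and *off*, and every episode starts at *on*.

- At step $h\le m$ the reward is zero. The state *on* persists if $a_h=z_h$ and otherwise becomes *off*, which is absorbing.
- After step $m$ the state is frozen, and the reward is one at *on* and zero at *off*.

The features $\phi(\text{on},a)=e_a$ and $\phi(\text{off},a)=e_{A+1}$ satisfy Definition 1. An episode that fails to open the lock loses $H-m\ge H/2$.

Fix all of the learner's randomness, including that of its policies. Each episode then amounts to a guess in $[A]^m$. Its feedback reveals only the length of the common prefix of the guess and $z$. Divide the episodes into blocks of length $\tau$. The guesses in a block depend only on feedback from earlier blocks.

Let $X_0=0$. Let $X_i$ be one plus the longest common prefix attained in blocks $1,\dots,i$, capped at $m$. The event $\{X_i=x\}$, and on it all feedback from these blocks, is determined by $z_1,\dots,z_x$. The remaining digits are therefore conditionally uniform.

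A guess in block $i+1$ thus has a common prefix of length at least $X_i+\ell$ with conditional probability at most $A^{-\ell}$. It follows that
$$\mathbb E[X_{i+1}-X_i]\le\sum_{\ell\ge0}\min\{1,\tau A^{-\ell}\}\le\log_A\tau+3\le4\log_A\tau.$$
For $B=\lfloor m/(8\log_A\tau)\rfloor$, Markov's inequality gives $\Pr(X_B=m)\le1/2$. If $X_B<m$, the lock stays closed throughout the first $B$ blocks. Separately, each episode of the first block opens it with probability $A^{-m}\le1/2$.

Each of the first $\tau\max\{1,B\}$ episodes therefore has expected regret at least $H/4$. Since $m\ge H/3$, we have $\max\{1,B\}\ge\frac1{48}\lceil H/\log_A\tau\rceil$. Some fixed code has expected regret at least the average. ∎

*Proof of Theorem 2(b).* Use $d/2$ states, with the state at every step uniform and independent of the past. Let $\phi(s,a)=e_{(s,\,a\bmod2)}$ and $r_h(s,a)=\mathbf 1\{a\bmod2=z_{h,s}\}$, where the $dH/2$ bits $z_{h,s}$ are independent and uniform. This satisfies Definition 1.

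Given the learner's memory at the start of an episode, these bits have joint entropy at least $dH/4$. Their average conditional entropy is therefore at least $1/2$. By Fano's inequality and concavity, the average over $(h,s)$ of the probability of choosing the wrong parity has binary entropy at least $1/2$. That average thus exceeds $1/10$.

Every episode has expected regret at least $H/10$. Some fixed choice of the bits has total expected regret at least the average. ∎
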